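# Stable restoration of chopped and nodded images from non-negativity and small unknown patches of dark sky

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chopped and nodded images are second differences of a brightness distribution, and their inversion is ill-posed for any finite number of chopping throws. We determine when non-negativity removes this difficulty. We work in dimension $d=1$ or $2$, on a field which is a few throws wide and has its sides along $d$ of the throws. The throws generate a dense group, for which $d+1$ suffice, and are pairwise non-parallel if $d=2$. For a non-zero continuous source, the non-negative solution of minimal flux is exact and Lipschitz stable in $L^1$ if and only if the centre of the field lies in the convex hull of the interior of the dark sky. The same holds for minimal Euclidean norm, with the centre replaced by the centroid of the light. Thus $d+1$ arbitrarily small dark patches of unknown position are enough, provided they surround this point. For every integrable source with such patches around the centre, a linear programme is Lipschitz stable in all $L^p$ norms. Except for three throws in one dimension, we also find the optimal dependence of the $L^1$ noise amplification on the size of the patches.

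## 1. Introduction

A ground-based telescope working in the thermal infrared eliminates the emission of the atmosphere and of its own optics by comparing neighbouring areas of the sky. If $f$ is the brightness distribution and $h$ is the *chopping throw*, the outcome is the *chopped and nodded image*

$$g(y)=-f(y-h)+2f(y)-f(y+h). \tag{1}$$

When the source is more extended than the throw, the three terms overlap and (1) has to be inverted.

A wave of frequency $\xi$ is multiplied in (1) by $4\sin^2(\pi\xi\cdot h)$, so that one throw misses infinitely many frequencies. Several throws $h_1,\dots,h_m$ do not restore stability: by Dirichlet's theorem there are arbitrarily large $\xi$ for which all the numbers $\xi\cdot h_j$ are as close to integers as we please.

Bertero, Boccacci, Di Benedetto and Robberto [1] proposed to supply the missing information by means of non-negativity. They asked whether the non-negative solution of minimal Euclidean norm, $f_+^\dagger$, is a satisfactory restoration. Their computations gave good results for some sources and ghosts for others. To weaken the ghosts they averaged restorations obtained with different throws, a type of data already considered by Beckers [2].

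Subsequent work has treated real images [3], periodic and Dirichlet boundary conditions [4, 5], the joint processing of several throws [6] and framelet algorithms [7]. To our knowledge, none of it guarantees exact and stable restoration without boundary conditions. In other imaging problems such guarantees do follow from non-negativity, but they rest on the sparsity of the object [8–10]; see [11] for the general regularization theory. Incommensurable scales and Diophantine approximation are familiar tools in linear deconvolution [12, 13].

In this paper we answer the question of [1] for data taken with several incommensurable throws and processed jointly, under the geometric assumptions of section 2. For a non-zero continuous source, $f_+^\dagger$ is exact and Lipschitz stable, in the sense of theorem 4.1, precisely when the interior of the dark sky surrounds the centroid of the light. The dark area can be arbitrarily small, and its position need not be known.

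The reason is that a function with small chopped and nodded images is close to an interlacing of affine functions, each of which is sampled in every small patch. Non-negativity on the patches therefore constrains all these affine functions at once.

Section 2 makes this description precise, and section 3 derives from it the inequality on which our stability results rest. Section 4 contains the characterization of stability. It also shows that the iteration used in [1] need not converge to $f_+^\dagger$, as was presumed there. In section 5 we give a restoration method with a pointwise error bound, and in section 6 we study the optimal noise amplification. Section 7 collects our conclusions. Two technical proofs are deferred to the appendices.

## 2. Structure of the imaging operator

Let $d\in\{1,2\}$ and consider $m=d+k$ throws, with $k\ge1$. The case $d=1$ corresponds to the column-by-column restoration of [1]. We choose coordinates in which $h_1,\dots,h_d$ are the unit vectors, and we write $\alpha_i=h_{d+i}$ for $i=1,\dots,k$. The *field* is $\Omega=\prod_{l=1}^d(0,L_l)$.

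We denote by $|\cdot|$ the maximum norm, and we assume throughout that, for some $M$,

$$2+2\max_j|h_j|\le L_l\le M,\qquad \begin{cases}|h_j|\ge 1/M & \text{if } d=1,\\ |\det(h_i,h_j)|\ge 1/M\ \ (i\ne j)&\text{if } d=2.\end{cases} \tag{2}$$

Unless otherwise stated, the constants $C$, and those implied by $\asymp$, depend only on $m$ and $M$.

The *imaging operator* is $A=(A_1,\dots,A_m)$, where $A_jf$ is given by (1), with $h=h_j$, on

$$\Omega_j=\{y:\ y\pm h_j\in\Omega\}.$$

By (2), each $\Omega_j$ is a box with sides at least 2. We put $\|Af\|_p=\sum_j\|A_jf\|_{L^p(\Omega_j)}$. No boundary condition is imposed, and $A$ annihilates the affine functions.

In the setting of [1] one can take for $\Omega$ the observation region enlarged at each end by the shortest throw. Then (2) holds if that region is at least twice as long as the longest throw.

The block decomposition of the imaging matrix in [1] suggests the following parametrization. Let $\mathbb T=\mathbb R^d/\mathbb Z^d$ and let $[y]\in\mathbb T$ be the class of $y$. Let $V$ be the span of $1,y$ if $d=1$, and of $1,y_1,y_2,y_1y_2$ if $d=2$, normed by the largest modulus of a coefficient. With a family $P=(P_\theta)\in L^1(\mathbb T;V)$ we associate the function

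$$P^\sharp(y)=P_{[y]}(y),\qquad y\in\Omega .$$

On such families we have the commuting operators

$$(S_iP)_\theta=P_{\theta+\alpha_i},\qquad (E_iP)_\theta(y)=P_\theta(y+\alpha_i),\qquad D_i=S_i-1,\qquad N_i=1-E_i^{-1}.$$

Note that $N_i^2$ annihilates affine polynomials and that $N_i^{d+1}=0$. We write

$$F_i=(D_i+N_i)^2P. \tag{3}$$

**Lemma 2.1.** *For every $P\in L^1(\mathbb T;V)$,*

$$\|P^\sharp\|_1\asymp\|P\|_1,\qquad \|AP^\sharp\|_1\asymp\sum_i\|F_i\|_1. \tag{4}$$

*Moreover, for every $u\in L^1(\Omega)$ there is a family $P$ such that*

$$\|P\|_1\le C\|u\|_1,\qquad \|u-P^\sharp\|_1+\sum_i\|F_i\|_1\le C\|Au\|_1. \tag{5}$$

**Proof.** Let $\Omega'\subset\Omega$ be a box with sides at least 2. For almost every $\theta$, the grid $\Omega'\cap(\theta+\mathbb Z^d)$ has a bounded number of points and contains the vertices of a unit cube. A polynomial in $V$ is determined by its values at these vertices, with uniform bounds. Integration over $\theta$ gives $\|P^\sharp\|_{L^1(\Omega')}\asymp\|P\|_1$.

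Next, $A_jP^\sharp=0$ for $j\le d$. Since $P^\sharp(y+\alpha_i)=(S_iE_iP)^\sharp(y)$ and $S_iE_i-1=E_i(D_i+N_i)$, we have

$$A_{d+i}P^\sharp=-(S_i^{-1}E_iF_i)^\sharp\quad\text{on }\Omega_{d+i}.$$

This proves (4).

Given $u$, let $P_\theta$ interpolate $u$ at the $2^d$ points of $(0,2)^d\cap(\theta+\mathbb Z^d)$, for almost every $\theta$. Then $\|P\|_1\le C\|u\|_1$. On the grid $\Omega\cap(\theta+\mathbb Z^d)$, the function $u-P^\sharp$ vanishes at these points and has the same second differences as $u$ along the axes. Summing the differences along one axis, and then along the other if $d=2$, gives $\|u-P^\sharp\|_1\le C\|Au\|_1$. Since $A$ is bounded, the estimate of $F_i$ follows from (4). □

For $s\in\mathbb Z^k$ put $s\alpha=\sum_is_i\alpha_i$, and define the oscillation

$$\omega_R(\theta)=\max_{|s|\le R}|P_{\theta+s\alpha}-P_\theta|.$$

Its size is governed by the exponents

$$r=\begin{cases}4&\text{if } d=2,\ k=1,\\ 3&\text{otherwise,}\end{cases}\qquad\quad \nu=\max(r,k). \tag{6}$$

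**Theorem 2.2.** *If $u$ and $P$ satisfy (5), then for every integer $R\ge1$ and every $0<\eta<1$*

$$\|\omega_R\|_1\le\eta\|u\|_1+C(R/\eta)^\nu\|Au\|_1. \tag{7}$$

The algebraic part of the proof is given in appendix A and the analytic part in appendix B.

## 3. The basic inequality

**Definition 3.1.** A *system of patches* of side $\varepsilon$ is a union $Z$ of $d+1$ translates $Z_0,\dots,Z_d$ of $[0,\varepsilon)^d$, all contained in $\Omega$. It *surrounds* a point $c$ *with margin* $\varrho>0$ if every simplex with one vertex in each $Z_a$ contains the ball of centre $c$ and radius $\varrho$.

**Definition 3.2.** The *covering time* $R(\varepsilon)$ is the least positive integer $R$ such that the cubes $s\alpha+[0,\varepsilon)^d$, $|s|\le R$, cover $\mathbb T$. If there is none, $R(\varepsilon)=\infty$.

We call the throws *incommensurable* if they generate a dense subgroup of $\mathbb R^d$. By compactness, $R(\varepsilon)$ is then finite for every $\varepsilon>0$. Examples are $1,\sqrt2$ on the line and $(1,0),(0,1),(\sqrt2,\sqrt3)$ in the plane.

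We write $u_\pm=\max(\pm u,0)$.

**Theorem 3.1.** *Let $w\ge0$ be continuous on $\overline\Omega$ and not identically zero, let $c=\int yw\big/\int w$ be its centroid, and let $\varrho>0$. There are constants $\varepsilon_0,\kappa\in(0,1]$ and $C_0\ge1$, depending only on $m,M,w,\varrho$, with the following property.*

*Suppose that $\varepsilon\le\varepsilon_0$, that $R=R(\varepsilon)$ is finite, and that $Z$ is a system of patches of side $\varepsilon$ surrounding $c$ with margin $\varrho$. Then every real $u\in L^1(\Omega)$ satisfies*

$$\kappa\|u\|_1\le\int_\Omega wu+C_0R^\nu\|Au\|_1+C_0R^k\int_Zu_-. \tag{8}$$

**Proof.** Here the constants may also depend on $w$ and $\varrho$, and we may assume $\int w=1$. Take $P$ as in (5), and put

$$\mathcal E=\|Au\|_1+\|\omega_R\|_1 .$$

*Step 1: the polynomials are almost affine.* Let $\ell_\theta$ be $P_\theta$ without its term in $y_1y_2$, so that $\ell=P$ if $d=1$. Suppose $d=2$ and $\alpha_1=(a_1,b_1)$. The coefficient of $y_1y_2$ in $P$ is $N_1^2P/(2a_1b_1)$, and $|a_1b_1|\ge M^{-2}$ by (2). Now

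$$N_1^2P=F_1-(D_1+2N_1)D_1P,\qquad |D_1P|\le\omega_R.$$

Hence, in both dimensions,

$$\|P-\ell\|_1\le C\mathcal E,\qquad \|u\|_1\le C\|\ell\|_1+C\mathcal E. \tag{9}$$

*Step 2: the weighted flux is the mean value at the centroid.* Define linear functionals on $V$ by

$$W_\theta(p)=\sum_{y\in\Omega,\ [y]=\theta}w(y)p(y). \tag{10}$$

Then

$$\int_\Omega wP^\sharp=\int_{\mathbb T}W_\theta(P_\theta)\,d\theta,\qquad \int_{\mathbb T}W_\theta(p)\,d\theta=\int_\Omega wp .$$

The map $\theta\mapsto W_\theta$ is bounded and piecewise uniformly continuous, with jumps only where $\theta_l\equiv0$ or $L_l$ modulo 1. There is therefore a function $O_\varepsilon$ on $\mathbb T$ such that

$$|W_{\theta'}-W_\theta|\le O_\varepsilon(\theta)\quad\text{whenever } \operatorname{dist}(\theta',\theta)\le\varepsilon,$$

and $\|O_\varepsilon\|_1\to0$ as $\varepsilon\to0$, at a rate depending only on $w$ and $M$.

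Given $\zeta\in\mathbb T$, choose $|s|\le R$ with $\operatorname{dist}(s\alpha,\zeta)\le\varepsilon$. By translation invariance, $\int wP^\sharp=\int W_{\theta+s\alpha}(P_{\theta+s\alpha})\,d\theta$. Thus

$$\Big|\int_\Omega wP^\sharp-\int_{\mathbb T}W_{\theta+\zeta}(P_\theta)\,d\theta\Big|\le C\|\omega_R\|_1+\int_{\mathbb T}O_\varepsilon(\theta+\zeta)|P_\theta|\,d\theta .$$

We average over $\zeta$. Since $\int_\Omega w\ell_\theta=\ell_\theta(c)$, relations (5) and (9) give

$$\Big|\int_\Omega wu-\int_{\mathbb T}\ell_\theta(c)\,d\theta\Big|\le C\mathcal E+C\|O_\varepsilon\|_1\|u\|_1. \tag{11}$$

*Step 3: every polynomial is tested on every patch.* Fix $\theta$. By definition 3.2, each $Z_a$ contains a point $y_a$ with $[y_a]=\theta+s\alpha$ for some $|s|\le R$. Consequently, for almost every $\theta$, we have $\ell_\theta(y_a)\ge-\mu(\theta)$ for all $a$, where

$$\mu(\theta)=\sum_{|s|\le R}\ \sum_{y\in Z,\ [y]=\theta+s\alpha}\big(u_-+|u-P^\sharp|\big)(y)+C\omega_R(\theta)+C|P_\theta-\ell_\theta|.$$

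By (5) and (9),

$$\int_{\mathbb T}\mu\le CR^k\Big(\int_Zu_-+\|Au\|_1\Big)+C\mathcal E. \tag{12}$$

The affine function $\ell_\theta+\mu(\theta)$ is non-negative at $y_0,\dots,y_d$, and hence on the ball of centre $c$ and radius $\varrho$. Its norm is therefore at most $C_1$ times its value at $c$, with $C_1\ge1$ depending on $M$ and $\varrho$. It follows that

$$C_1^{-1}|\ell_\theta|\le\ell_\theta(c)+2\mu(\theta).$$

We integrate this inequality and use (9), (11) and (12). For some $\kappa\in(0,1]$ we obtain

$$3\kappa\|u\|_1\le\int_\Omega wu+CR^k\Big(\int_Zu_-+\|Au\|_1\Big)+C\|\omega_R\|_1+C\|O_\varepsilon\|_1\|u\|_1 .$$

Choose $\varepsilon_0$ so that the last term is at most $\kappa\|u\|_1$ for $\varepsilon\le\varepsilon_0$. Then apply (7) with a fixed $\eta$ such that $C\eta\le\kappa$. Since $k\le\nu$, this gives (8). □

## 4. The non-negative solutions of minimal norm

Let $f\ge0$ be continuous on $\overline\Omega$ and not identically zero. We denote by $U$ the interior of its zero set. We consider minimal flux ($q=1$) together with minimal Euclidean norm ($q=2$). Let $c_1$ be the centre of $\Omega$, and let $c_2=\int yf\big/\int f$ be the centroid of the light.

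**Theorem 4.1.** *Assume (2), let the throws be incommensurable, and let $f$ be as above. For $q\in\{1,2\}$ the following statements are equivalent.*

*(a) The point $c_q$ belongs to the convex hull of $U$.*

*(b) There is a constant $C_f$ such that*

$$\|f'-f\|_1\le C_f\|Af'-Af\|_1 \tag{13}$$

*for every non-negative $f'\in L^q(\Omega)$ with $\|f'\|_q\le\|f\|_q$.*

Statement (b) is what we mean by exact and Lipschitz stable restoration. It implies that $f$ is the only non-negative solution of minimal $L^q$ norm for the data $Af$; for $q=2$ this says that $f_+^\dagger=f$. If the data satisfy $\|g-Af\|_1\le\delta$, it also implies that every solution of

$$\|f'\|_q=\text{minimum},\qquad f'\ge0,\quad\|Af'-g\|_1\le\delta$$

has $L^1$ error at most $2C_f\delta$. This procedure uses neither the position nor the size of the dark patches.

**Proof.** Put $w=1$ if $q=1$ and $w=f$ if $q=2$. Then $c=c_q$ is the centroid of $w$.

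*(a) implies (b).* By Carathéodory's theorem, $c=\sum_{a=0}^dt_az_a$ with $z_a\in U$, $t_a>0$ and $\sum t_a=1$, repetitions being allowed. Since $U$ is open, a small perturbation preserving this sum makes the $z_a$ affinely independent. Then $c$ is interior to their simplex. Hence there is $\varrho>0$ such that, for all small $\varepsilon$, the set $U$ contains a system of patches $Z$ of side $\varepsilon$ surrounding $c$ with margin $\varrho$.

The function $u=f'-f$ is non-negative on $Z$. Moreover $\int wu\le0$: this is immediate for $q=1$ and follows from the Cauchy–Schwarz inequality for $q=2$. Thus (8) gives (13).

*(b) implies (a).* Suppose that (a) fails. The convex hull of $U$ is open, possibly empty. There is therefore a non-constant affine function $\ell$ with $\ell(c)=0$ and $\ell\ge0$ on $U$.

The set $\Gamma=\{f=0\}\setminus U$ is compact and nowhere dense, and so is its image $[\Gamma]$ in $\mathbb T$. For each positive integer $T$ we can thus find a closed ball $\Theta\subset\mathbb T$ whose translates $\Theta+s\alpha$, $s\in\{0,\dots,T-1\}^k$, all avoid $[\Gamma]$. Let $\chi$ be the sum of the indicator functions of these translates, normalized to have integral 1, and put

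$$u_T(y)=\chi([y])\,\ell(y).$$

We have $\|D_i\chi\|_1\le2/T$ and $N_i^2\ell=0$. By (4), $\|u_T\|_1$ is bounded away from zero, while $\|Au_T\|_1\to0$ as $T\to\infty$.

By Weyl's equidistribution theorem, the averages of a Riemann integrable function over the points $\theta+s\alpha$, $s\in\{0,\dots,T-1\}^k$, tend to its integral uniformly in $\theta$. With the notation (10), this gives

$$\int_\Omega wu_T=\int_{\mathbb T}\chi(\theta)W_\theta(\ell)\,d\theta\ \longrightarrow\ \int_\Omega w\ell=0 .$$

We can therefore choose positive numbers $\tau_T\to0$ with $\int wu_T<\tau_T\int wf$.

Fix $T$. The function $u_T$ is bounded, and it is non-negative on $U$. On the compact set $\{y\in\overline\Omega\setminus U:\ [y]\in\operatorname{supp}\chi\}$ the function $f$ is bounded below by a positive number. Hence

$$f_t=(1-t\tau_T)(f+tu_T)$$

is non-negative for small $t>0$. The right derivative of $\|f_t\|_q^q$ at $t=0$ is $q(\int wu_T-\tau_T\int wf)<0$, so (b) applies to $f_t$ for small $t$. Dividing (13) by $t$ and letting $t\to0$, we find

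$$\|u_T-\tau_Tf\|_1\le C_f\|Au_T-\tau_TAf\|_1 .$$

This is impossible for large $T$. □

The same geometry appears in a statement which involves no restoration method.

**Corollary 4.2.** *Let the throws be incommensurable and let $U,U'\subset\Omega$ be non-empty open sets. An estimate (13), with one constant for all non-negative $f,f'\in L^1(\Omega)$ vanishing on $U$ and $U'$ respectively, holds if and only if the convex hulls of $U$ and $U'$ intersect.*

**Proof.** If $c$ lies in both hulls, take a weight $w$ with centroid $c$. Exchanging the two functions if necessary, we have $\int w(f'-f)\le0$, and (8) applies as before. If the hulls are disjoint, there is a non-constant affine $\ell$ with $\ell\le0$ on $U$ and $\ell\ge0$ on $U'$. The sources $f=\ell_+$ and $f'=\ell_-$ then have the same images. □

**Remark 4.1.** Incommensurability cannot be omitted. Without it there is $\xi\neq0$ with $\xi\cdot h_j\in\mathbb Z$ for all $j$, and $A$ annihilates every 1-periodic function of $\xi\cdot y$. Given sufficiently small patches, some non-zero, non-negative function of this kind vanishes on them. In particular, $d+1$ is the least possible number of throws.

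**Remark 4.2.** In [1, section 4] it is presumed that the projected Landweber method

$$f^{(n+1)}=\big(f^{(n)}+\tau A^T(g-Af^{(n)})\big)_+,\qquad f^{(0)}=0,$$

converges to $f_+^\dagger$. This fails for the parameters used there, namely 128 pixels, a throw of 37 pixels and $\tau=0.1$.

The imaging matrix then has a block which is the $3\times5$ second-difference matrix. On this block take the single star $f=(0,0,1,0,0)$. Every non-negative solution is the sum of $f$ and a non-negative affine sequence, so $f_+^\dagger=f$. The first two iterates are

$$(0.1,\,0,\,0.6,\,0,\,0.1),\qquad(0.13,\,0,\,0.82,\,0,\,0.13).$$

The sum of the components never decreases, because $A$ annihilates constants and the projection can only raise a component. The limit therefore has flux at least $1.08$ and differs from $f_+^\dagger$. In this example the ghosts are produced by the algorithm.

## 5. A method for the removal of the ghosts

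We now allow any non-negative $f\in L^1(\Omega)$, with data $g=Af+e$ and integrable noise $e$. We consider the problem

$$J(f')=\int_\Omega f'+\lambda\|Af'-g\|_1=\text{minimum},\qquad f'\ge0, \tag{14}$$

which is a linear programme.

A minimizer exists among the finite non-negative measures on $\Omega$, by weak* compactness and lower semicontinuity. Translations preserve the Lebesgue decomposition, so that deleting a non-zero singular part decreases $J$. Hence the minimizers belong to $L^1(\Omega)$.

We put $|e|=\sum_j|e_j|$, each $e_j$ being extended by zero, and $nh=\sum_jn_jh_j$ for $n\in\mathbb Z^m$.

**Theorem 5.1.** *Let $\varepsilon_0,\kappa,C_0$ be the constants of theorem 3.1 for $w=1$ and margin $\varrho$. Suppose that $\varepsilon\le\varepsilon_0$, that $R=R(\varepsilon)<\infty$, and that $\lambda\ge C_0R^\nu$. Let $\hat f$ be any solution of (14), and let $Z$ be any system of patches of side $\varepsilon$ surrounding the centre of $\Omega$ with margin $\varrho$. Then*

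$$\kappa\|\hat f-f\|_1\le2\lambda\|e\|_1+C_0R^k\int_Zf. \tag{15}$$

*If $f$ vanishes on $Z$, then, with $\gamma=\kappa/(16m\lambda)$, for almost every $y\in\Omega$*

$$|\hat f(y)-f(y)|\le\frac{4\lambda}{\kappa}\sum_{n\in\mathbb Z^m}\exp(-\gamma|n|)\,|e|(y+nh), \tag{16}$$

*and, with $C$ depending only on $m,M,\varrho$,*

$$\|\hat f-f\|_p\le C\lambda^{k+1}\|e\|_p,\qquad1\le p\le\infty. \tag{17}$$

The right-hand side of (16) does not contain $f$. A star therefore leaves no ghost, however bright it is. Estimate (15) covers patches which are faint rather than dark.

**Proof.** Put $u=\hat f-f$, so that $u_-\le f$. From $J(\hat f)\le J(f)$ we get

$$\int u+\lambda\|Au\|_1\le2\lambda\|e\|_1,$$

and (15) follows from (8).

For (16) we use an exponential weight, in the manner of Agmon [14]. For a measurable set $Y\subset\Omega$ let

$$\psi(y)=\sum_{n\in\mathbb Z^m}\exp(-\gamma|n|)\,1_Y(y-nh).$$

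This function is bounded, $\psi\ge1_Y$, and $\psi(y\pm h_j)\le\exp(\gamma)\psi(y)$ for all $y$. Since $\gamma\le1$, it follows that $|\psi(y\pm h_j)-\psi(y)|\le2\gamma\psi(y\pm h_j)$. Therefore

$$\|A(\psi u)-\psi Au\|_1\le4m\gamma\|\psi u\|_1. \tag{18}$$

Take $t>0$ with $t\psi\le1$. The function $\hat f-t\psi u=(1-t\psi)\hat f+t\psi f$ is non-negative, and its residual is

$$(1-t\psi)(Au-e)-t\psi e-t\big(A(\psi u)-\psi Au\big).$$

We compare its value of $J$ with $J(\hat f)$ and divide by $t$. This gives

$$\int\psi u+\lambda\|\psi(Au-e)\|_1\le\lambda\|\psi e\|_1+4m\gamma\lambda\|\psi u\|_1 .$$

By the triangle inequality, (18) and the choice of $\gamma$,

$$\int\psi u+\lambda\|A(\psi u)\|_1\le2\lambda\|\psi e\|_1+\frac\kappa2\|\psi u\|_1 .$$

Since $\psi u\ge0$ on $Z$, inequality (8) shows that the left-hand side is at least $\kappa\|\psi u\|_1$. Hence

$$\int_Y|u|\le\frac{4\lambda}{\kappa}\int\psi|e|=\frac{4\lambda}{\kappa}\int_Y\sum_n\exp(-\gamma|n|)\,|e|(y+nh)\,dy .$$

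As $Y$ is arbitrary, (16) follows.

Only vectors $n$ with $nh\in\Omega-\Omega$ contribute to (16). There is a bounded number of these for each value of their last $k$ coordinates, so their weights add up to at most $C\gamma^{-k}$. Minkowski's inequality now gives (17). □

**Remark 5.1.** The theorem includes the discrete problem. Suppose that the throws belong to the pixel lattice, that $\Omega$ is a union of pixels, and that $g$ is constant on each pixel. Averaging over pixels commutes with $A$ and does not increase $J$. A solution of the finite linear programme is therefore a solution of (14), and the pixel size enters the estimates only through $R(\varepsilon)$.

For instance, take $d=1$ and coprime throws of $K_1$ and $K_2$ pixels, so that $R(1/K_1)\le K_1$. If $K_1\ge1/\varepsilon_0$, two dark pixels surrounding the centre with margin $\varrho$ are enough for exact restoration.

## 6. The optimal amplification of the noise

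We call the throws *badly approximable* if, for some $c_*>0$,

$$\operatorname{dist}(s\alpha,\mathbb Z^d)\ge c_*|s|^{-k/d}\qquad\text{for all } s\in\mathbb Z^k\setminus\{0\}.$$

We use two classical facts. Such systems $(\alpha_1,\dots,\alpha_k)$ are dense in $\mathbb R^{dk}$ [15]. By transference [16, chapter V], they satisfy

$$R(\varepsilon)\le C\varepsilon^{-d/k},\qquad0<\varepsilon\le1, \tag{19}$$

where $C$ depends on $c_*$. The simplest example is a pair of throws in the golden ratio.

Put $\sigma=d\nu/k$. The values for which we prove optimality are given in table 1.

**Table 1.** The exponent $\sigma$ of the optimal noise amplification $\varepsilon^{-\sigma}$.

| | $m=2$ | $m=3$ | $m=4$ | $m\ge5$ |
|---|---|---|---|---|
| $d=1$ | 3 | see section 7 | 1 | 1 |
| $d=2$ | no uniqueness | 8 | 3 | 2 |

**Theorem 6.1.** *Assume (2), and let $(d,m)\neq(1,3)$.*

*(i) Let the throws be badly approximable and let $\varepsilon\le\varepsilon_0$, with $\varepsilon_0$ as in theorem 5.1. Suppose that $f\ge0$ vanishes on some system of patches of side $\varepsilon$ surrounding the centre with margin $\varrho$. If $\|e\|_1\le\delta$, method (14) with $\lambda=C_0R(\varepsilon)^\nu$ has $L^1$ error at most $C\varepsilon^{-\sigma}\delta$, where $C$ depends only on $m,M,\varrho,c_*$.*

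*(ii) Let the throws be arbitrary, let $Z$ be any system of patches of side $\varepsilon\le1$, and let $\delta>0$. Every restoration method, even one which is given $Z$, has $L^1$ error at least $C^{-1}\varepsilon^{-\sigma}\delta$ for some $f\ge0$ vanishing on $Z$ and some noise with $\|e\|_1\le\delta$.*

**Proof.** Part (i) follows from (15) and (19).

For (ii) it suffices to construct $u\neq0$ with

$$u=0\ \text{ on }Z,\qquad\|Au\|_1\le C\varepsilon^\sigma\|u\|_1. \tag{20}$$

Indeed, scale $u$ so that the right-hand side equals $2\delta$. The data $\frac12A(u_++u_-)$ are then compatible with both of the sources $u_+$ and $u_-$. Any method has error at least $\frac12\|u\|_1$ for one of them.

The function $u=1-1_Z$ satisfies $\|Au\|_1\le C\varepsilon^d\|u\|_1$. This settles the case $k\ge3$, where $\sigma=d$. It also allows us to assume that $\varepsilon$ is small in the remaining cases, which are $(d,k)=(1,1),(2,2),(2,1)$.

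Choose an integer $T\asymp\varepsilon^{-d/k}$ with $(d+1)\varepsilon^dT^k<1$. Then the set

$$\Theta=\{\theta\in\mathbb T:\ \theta+s\alpha\notin[Z]\ \text{ for all } s\in\{0,\dots,T-1\}^k\}$$

has positive measure. Fix a non-zero smooth function $\varphi\ge0$ with compact support in $(0,1)^k$, and put

$$\chi=\sum_{s\in\mathbb Z^k}\varphi(s/T)\,1_{\Theta+s\alpha}.$$

The operators $D_i$ act on this sum as differences of the coefficients. For large $T$ and multi-indices $\beta$ of order $l\le4$, we therefore have

$$D^\beta\chi=0\ \text{ on }[Z],\qquad\|D^\beta\chi\|_1\le CT^{-l}\|\chi\|_1. \tag{21}$$

If $k=d$, condition (2) provides linear forms $v_j$, of bounded norm, with $v_j(\alpha_i)=\delta_{ij}$. We take

$$P=\chi-\tfrac12\sum_j(D_j\chi)\,v_j .$$

Then $N_iP=-\frac12D_i\chi$ and $N_i^2P=0$, so that $F_i=-\frac12\sum_j(D_i^2D_j\chi)\,v_j$. The constant coefficient of $P$ is $\chi$.

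If $d=2$ and $k=1$, with $\alpha_1=(a_1,b_1)$, we take

$$P=(D_1^2-2D_1N_1+3N_1^2)(\chi\,y_1y_2).$$

Since $N_1^3=0$, we have $F_1=(D_1^4\chi)\,y_1y_2$. Moreover $\|P-6a_1b_1\chi\|_1\le CT^{-1}\|\chi\|_1$.

In both cases $\|P\|_1\ge C^{-1}\|\chi\|_1$. By (21), $P^\sharp$ vanishes on $Z$ and $\|F_i\|_1\le CT^{-r}\|\chi\|_1$. Here $r=\nu$, so (4) shows that $u=P^\sharp$ satisfies (20). □

## 7. Concluding remarks

With incommensurable throws satisfying (2), stability is decided by the arrangement of the dark sky. The size of the patches affects only the constant. In the cases of theorem 6.1, knowledge of their position cannot improve the order of this constant. With $d+3$ well chosen throws the amplification is of the order of the reciprocal of the dark area, and no larger fixed number of throws improves that order.

Some points are left open. For three throws in one dimension, the proof of theorem 6.1 only places the optimal exponent between $1$ and $3/2$. We do not claim that the power of $\lambda$ in (17) is optimal. We have also not computed the constants or tested the method on telescope data.

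## Appendix A

We show that, under the assumptions of theorem 2.2,

$$D_i^5P=\sum_\beta D^\beta\Psi_{i\beta},\qquad\|\Psi_{i\beta}\|_1\le C\|Au\|_1, \tag{A1}$$

where $\beta$ runs over the multi-indices of order $5-r$.

If $d=1$, then $N_i^2=0$ and $D_i^3P=(D_i-2N_i)F_i$. If $d=2$, then $N_i^3=0$ and $D_i^4P=(D_i^2-2D_iN_i+3N_i^2)F_i$. Together with (5), these identities prove (A1) unless $d=2$ and $k\ge2$.

In that case write $\alpha_i=(a_i,b_i)$ and $P=p_0+p_1y_1+p_2y_2+p_3y_1y_2$. The corresponding coefficients of $F_i$ are

$$\begin{aligned}F_{i0}&=D_i^2p_0+2D_i(a_ip_1+b_ip_2)+2a_ib_i(1-D_i)p_3,\\ F_{i1}&=D_i^2p_1+2b_iD_ip_3,\qquad F_{i2}=D_i^2p_2+2a_iD_ip_3,\qquad F_{i3}=D_i^2p_3.\end{aligned}$$

Let $\mathcal I_n$ denote the linear combinations of the functions $D^\beta F_{jl}$ with $\beta$ of order at least $n$. All combinations below have a bounded number of terms, bounded orders and, by (2), bounded coefficients. It is therefore enough to prove that $D_i^5p_l\in\mathcal I_2$ for $l=0,\dots,3$.

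For $l\ge1$ this follows from

$$D_i^3p_1=D_iF_{i1}-2b_iF_{i3},\qquad D_i^3p_2=D_iF_{i2}-2a_iF_{i3},\qquad D_i^3p_3=D_iF_{i3}.$$

For $l=0$ we have

$$D_i^3p_0-6a_ib_iD_ip_3=D_iF_{i0}-2a_iF_{i1}-2b_iF_{i2}+2a_ib_iF_{i3}.$$

Applying $D_i^2$, we see that it remains to prove $D_i^3p_3\in\mathcal I_2$.

Choose $j\neq i$. Then

$$\begin{aligned}D_j^2F_{i1}-D_i^2F_{j1}&=2(b_iD_iD_j^2-b_jD_i^2D_j)p_3,\\ D_j^2F_{i2}-D_i^2F_{j2}&=2(a_iD_iD_j^2-a_jD_i^2D_j)p_3.\end{aligned}$$

Since $|a_ib_j-a_jb_i|\ge1/M$, we deduce

$$D_iD_j^2p_3\in\mathcal I_2. \tag{A2}$$

Next consider $D_j^2F_{i0}-D_i^2F_{j0}$, in which the terms containing $p_0$ cancel. We have

$$D_iD_j^2(a_ip_1+b_ip_2)=D_i(a_iF_{j1}+b_iF_{j2})-2(a_ib_j+a_jb_i)D_iD_jp_3,$$

and the last term is symmetric in $i$ and $j$. Thus the terms containing $p_1$ and $p_2$ cancel modulo $\mathcal I_1$. The terms $D_iD_j^2p_3=D_iF_{j3}$ and $D_jD_i^2p_3=D_jF_{i3}$ also belong to $\mathcal I_1$. We are left with

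$$(a_ib_iD_j^2-a_jb_jD_i^2)p_3\in\mathcal I_1 .$$

Apply $D_i$, and use (A2) and $|a_jb_j|\ge M^{-2}$. This gives $D_i^3p_3\in\mathcal I_2$, and (A1) is proved.

## Appendix B

We deduce theorem 2.2 from (A1). The argument is a discrete counterpart of the integral representations in [17].

For $t=1,2,4,\dots$ define the polynomials

$$B_t(z)=\frac1t\sum_{l=t-1}^{2t-2}z^l,\qquad Q_t=1-(1-B_t^3)^5,\qquad H_t=\frac{1-B_t^3}{z-1},\qquad G_t=H_{2t}^5-H_t^5 .$$

Then $Q_1=1$ and $Q_t-Q_{2t}=(z-1)^5G_t$. The polynomials $Q_t$ and $Q_{2t}$, and hence $G_t$, are divisible by $z^{t-1}$ and have degree at most $60t$.

Taking norms of coefficient sequences, we have for $0\le l\le2$

$$\|(z-1)^lQ_t\|_{\ell^\infty}\le Ct^{-1-l},\qquad\|(z-1)^lG_t\|_{\ell^\infty}\le Ct^{4-l}. \tag{B1}$$

The first bound holds because $Q_t$ is $B_t^3$ times a fixed polynomial in $B_t$, while

$$\|B_t\|_{\ell^1}=1,\qquad\|B_t\|_{\ell^\infty}=1/t,\qquad\|(z-1)B_t\|_{\ell^1}=2/t.$$

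The second holds because $H_t$ has at most $6t$ non-zero coefficients, each of modulus at most 1, and $(z-1)^lH_t^5=(1-B_t^3)^lH_t^{5-l}$.

Put $\Pi_t=\prod_iQ_t(S_i)$, so that $\Pi_1$ is the identity. By (A1),

$$(\Pi_t-\Pi_{2t})P=\sum_{i,\beta}\Big[D^\beta\,G_t(S_i)\prod_{j<i}Q_{2t}(S_j)\prod_{j>i}Q_t(S_j)\Big]\Psi_{i\beta}.$$

Each bracket is a linear combination of shifts $S^s=\prod_iS_i^{s_i}$ with $s\in[t-1,62t]^k$. By (B1), its coefficients are bounded by

$$Ct^{4-(k-1)-(5-r)}=Ct^{r-k}.$$

Let $T\ge R$ be a power of 2, and sum over dyadic $t<T$. Each $s$ lies in a bounded number of the cubes $[t-1,62t]^k$, so no logarithm arises when $r=k$. Since $t^{r-k}\le T^{\nu-k}$, we obtain the pointwise bound

$$\max_{|s|\le R}S^s|P-\Pi_TP|\le CT^{\nu-k}\sum_{i,\beta}\ \sum_{|s|\le32T}S^s|\Psi_{i\beta}|. \tag{B2}$$

The integral of the right-hand side is at most $CT^\nu\|Au\|_1$.

It remains to estimate the oscillation of $\Pi_TP$. We can write $\Pi_TP=\prod_iB_T(S_i)\tilde P$ with $\|\tilde P\|_1\le C\|P\|_1$. Thus $\Pi_TP$ is the average of $S^s\tilde P$ over a cube of $T^k$ lattice points.

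A translation of this cube by at most $R$ changes it only within a fixed shell $\Sigma$, which has at most $CRT^{k-1}$ points. Hence

$$\max_{|s|\le R}|S^s\Pi_TP-\Pi_TP|\le T^{-k}\sum_{s\in\Sigma}S^s|\tilde P|. \tag{B3}$$

From (B2), (B3) and (5) we get

$$\|\omega_R\|_1\le C_2\frac RT\|u\|_1+CT^\nu\|Au\|_1,$$

with $C_2\ge1$ depending only on $m$ and $M$. Taking for $T$ the least power of 2 not smaller than $C_2R/\eta$ gives (7). □
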